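# Runtime Analysis of Evolutionary Algorithms Controlled with Deep Q-learning using One Rectified Output and a Small Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning can decide, in each iteration of an evolutionary algorithm, whether to optimize the target objective or one of several extra objectives. The known runtime bounds for this approach concern tabular agents on particular benchmarks. In applications, the table is often replaced by a neural network.

We analyze deep Q-learning with experience replay, a target network and ε-greedy exploration. The agent is a ReLU network of any constant depth and any width, and all layers are trained by plain stochastic gradient steps. We make one change: the value of the target objective is rectified, that is, clipped at zero. The reward is the change of the target fitness minus a positive cost per iteration.

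Suppose that the elitist algorithm without extra objectives solves a problem in expected polynomial time from every starting point. We prove that the controlled algorithm then solves it in polynomial time with overwhelming probability, whatever the extra objectives and the discount factor are. This needs polynomial bounds on the fitness range, the inverse cost, the number of objectives, the inputs, the initial weights, the buffer length and the lag of the target network. It also needs sufficiently small inverse-polynomial learning and exploration rates. The resulting polynomials are large. For the online greedy agent the bound also holds in expectation, and the total loss of fitness is bounded in every run.

Without the rectifier, even a linear model with three parameters can need exponential time on OneMax+ZeroMax.

## 1 Introduction

Extra objectives can speed up an evolutionary algorithm (EA), and they can also lead it away from the optimum. The EA+RL method [8] leaves the choice of the objective to a reinforcement learning (RL) agent, which is rewarded with the change of the target fitness. The basic promise of the method is that harmful objectives will not ruin the search. We ask whether this promise holds on general problems and for agents based on neural networks.

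### 1.1 Runtime Results for Learning Agents

Buzdalov, Buzdalova and Shalyto [7] showed that randomized local search with greedy Q-learning solves OneMax in time $\Theta(N\log N)$ when the extra objective is ZeroMax, the number of zero-bits. Antipov, Buzdalov and Doerr [1] proved an $O(N\log N)$ bound for the $(1+1)$-EA with a discount factor $\gamma<1/(N-1)$. Their experiments suggested that for large $\gamma$ the agent makes wrong decisions and later repairs them. They named more complex problems as the next goal.

Later work treats random exploration [6], plateaus [19] and Jump functions [2, 3]. Oliveto et al. [17] analyze a hyper-heuristic that keeps one weight per operator.

All these agents store a table, so an update changes a single entry. Experimental work also controls EAs with deep Q-networks [14], see [4, 16, 21]. There an update changes the decisions in all states at once. We are not aware of an earlier runtime guarantee for an EA controlled in this way.

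### 1.2 Q-learning with Function Approximation

Convergence results for deep Q-learning rely on assumptions such as a very wide network [24] or an optimal value function that the network can represent [25]. They also need Markovian observations, which a few statistics of an EA usually are not. For linear models and suitable exploration, the parameters are known to stay bounded [12, 13]. However, bounded parameters do not imply a good policy [9].

Our proof builds on four earlier ideas. Brandfonbrener and Bruna [5] use the homogeneity of ReLU networks, also with a linear skip term, to follow the norm of the parameters in the expected dynamics of policy evaluation. Weighted norms that account for biases appear in [11]. Schapire and Warmuth [20] analyze linear temporal-difference prediction on arbitrary sequences with a quadratic potential. Wiewiora [22] observed that rewards which are differences of a potential correspond to a shift of the Q-values.

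### 1.3 Results

The learning lemma of [1] shows, among other things, that the value of the target objective never becomes negative. We enforce this one inequality with a rectifier. With a small learning rate, it is enough for the agent to repair its mistakes.

- The online greedy agent loses a bounded total amount of fitness in every run (Lemma 2). This holds for all $\gamma\in[0,1]$ if iterations have a positive cost. It also holds without any cost if $\gamma<1$, the fitness is integer, and the model has a linear term in the fitness.
- With replay, a target network and rare exploration, the average loss per iteration is small with high probability (Lemma 3).
- Hence polynomial runtime bounds that hold from every starting point carry over to the controlled algorithm, under the size and parameter conditions listed in the abstract (Theorem 4).

Section 6 gives exponential lower bounds for a model without the rectifier and for the table. It also shows that a suitably initialized network identifies a supporting objective among obstructive ones. We do not claim a speed-up on general problems.

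## 2 Analyzed Problem and Algorithm

We consider an optimizer with a current *configuration* $X_t$, for example an individual or a population. The running time $T$ is the first $t$ for which $X_t$ is a *goal* configuration. The setting is as follows:

- **Fitness:** a function $h$ from configurations to $[0,F]$, where $F\ge1$. We write $h_t=h(X_t)$.
- **Actions:** arbitrary randomized procedures $0,1,\dots,k$ that produce the next configuration. The *default* action $0$ depends only on the configuration and never decreases $h$.
- **Observation:** an arbitrary function $o_t$ of the history up to $X_t$.
- **Reward:** $r_t=h_{t+1}-h_t-c$, where $c\in[0,1]$ is the cost of an iteration.

We denote by $T_0$ the supremum, over all initial configurations, of the expected running time when only the default action is used.

In EA+RL with the $(1+1)$-EA, action $a$ flips each of the $N$ bits with probability $1/N$ and keeps the offspring if objective $a$ does not decrease. Objective $0$ is the target, and $h$ is the target fitness or an increasing transformation of it. The same setting covers the selection of operators and parameters. If the configuration stores the best fitness seen so far and $h$ is this value, the default may also be non-elitist.

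### 2.1 Models

A *model* assigns to parameters $\theta$, an observation $o$ and an action $a$ an output $z_\theta(o,a)$ and a gradient $\nabla z_\theta(o,a)$. For networks, the gradient is the vector computed by backpropagation.

We write $\|\cdot\|$ for the Euclidean norm. For weights $\lambda_i\in[0,1]$, let $\langle x,y\rangle_\lambda=\sum_i\lambda_ix_iy_i$ and $\|x\|_\lambda^2=\langle x,x\rangle_\lambda$. We require that, for some weights and some vector $u$, the following hold for all $\theta,o,a$:

- **(M1)** $\langle\theta,\nabla z_\theta(o,a)\rangle_\lambda=z_\theta(o,a)$.
- **(M2)** $\langle u,\nabla z_\theta(o,a)\rangle_\lambda=1$.
- **(M3)** For each $R\ge1$ there is a number $G(R)\ge1$, independent of $o$ and $a$, such that $\|\nabla z_\theta(o,a)\|\le G(R)$ and $|z_\theta(o,a)-z_{\theta'}(o,a)|\le G(R)\|\theta-\theta'\|$ whenever $\|\theta\|_\lambda,\|\theta'\|_\lambda\le R$.

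Finite tables satisfy these conditions with all $\lambda_i=1$. So do linear models with bounded features, one of which is the constant one. ReLU networks are treated in Theorem 3.

The values used by the agent are
$$Q_\theta(o,0)=\max\{z_\theta(o,0),0\},\qquad Q_\theta(o,a)=z_\theta(o,a)\ \text{ for } a\ne0,$$
and $V_\theta(o)=\max_aQ_\theta(o,a)\ge0$. The pair $(o,a)$ is *clipped* if $a=0$ and $z_\theta(o,0)<0$. We set $\nabla Q=0$ for clipped pairs and $\nabla Q=\nabla z$ otherwise.

### 2.2 Algorithm

Fig. 1 shows deep Q-learning with learning rate $\alpha>0$, discount factor $\gamma\in[0,1]$, exploration rate $\varepsilon$ and memory length $\tau\ge1$. We call the case $\tau=1$, $\varepsilon=0$ the *online greedy agent*.

```
 1: X_0, o_0, θ_0 ← initial configuration, observation and parameters
 2: for t = 0, 1, 2, ... while X_t is not a goal do
 3:     with probability ε: a_t ← a random action          (t is exploratory)
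 4:     otherwise: a_t ← any maximizer of Q_{θ_t}(o_t, ·)  (t is greedy)
 5:     X_{t+1} ← result of a_t applied to X_t; observe o_{t+1}
 6:     r_t ← h_{t+1} − h_t − c
 7:     Buffer ← {s ≥ 0 : t − τ < s ≤ t}
 8:     θ⁻ ← θ_j for some j in Buffer                      (target network)
 9:     draw a batch of indices, each uniformly from Buffer
10:     for s in the batch: δ_s ← r_s + γ V_{θ⁻}(o_{s+1}) − Q_{θ_t}(o_s, a_s)
11:     θ_{t+1} ← θ_t + α · (batch average of δ_s ∇Q_{θ_t}(o_s, a_s))
12: end for
```

**Fig. 1.** An optimizer controlled with deep Q-learning

The algorithm of [1] is the online greedy agent with a zero-initialized table and $c=0$. In that case the entries of the default action stay non-negative, so the rectifier never acts.

We analyze two regimes:

- **(R1)** $c>0$.
- **(R2)** $\gamma<1$, the function $h$ is integer-valued, and some vector $v$ satisfies $\langle v,\nabla z_\theta(o_t,a)\rangle_\lambda=h_t$ for all $\theta$, $a$ and all histories.

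Any model obtains such a vector $v$ from a *skip connection*. This is one more parameter, with $\lambda_i=1$, which is multiplied by $h_t/F$ and added to all outputs. It preserves (M1) and (M2), increases $G(R)$ by at most one, and gives $\|v\|_\lambda=F$.

## 3 Learning Lemma

In Sections 3, 4, 5.1 and 5.2 we assume (M1)–(M3) and one of the two regimes. The *damage* of iteration $t$ and the total damage are
$$d_t=\max\{h_t-h_{t+1},0\}+c\cdot[a_t\ne0],\qquad D_t=\sum_{s<t}d_s.$$
Here $[\cdot]$ is the indicator of a condition.

### 3.1 Potential Function

Define the following quantities according to the regime.

| Regime | $K$ | $\mu$ | $w$ | $g(h)$ |
|---|---|---|---|---|
| (R1) | $(F+1)^2/c$ | $1$ | $Ku$ | $K$ |
| (R2) | $2/(1-\gamma)$ | $(1+\gamma)/2$ | $Ku+v$ | $K+h$ |

The potential is built from two parts,
$$U(\theta)=\|\theta+w\|_\lambda^2,\qquad P(h,V)=(K+h+\mu V)^2.$$
We also fix
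$$\rho=\|\theta_0\|_\lambda+\|w\|_\lambda+K+F,\qquad G=G(6\rho),\qquad B=13\rho G.$$
Note that $K\ge2$, $\rho\ge3$ and $U(\theta_0)\le\rho^2$.

By *the ball* we mean the set $\|\theta\|_\lambda\le6\rho$. In the ball, (M1) and the Cauchy–Schwarz inequality give $|z_\theta|\le6\rho G$. Hence, as long as all parameter vectors involved lie in the ball:

- the numbers $|\delta_s|$, $|z+g|$ and $\sqrt P$ are at most $B$;
- $P$ is $2B$-Lipschitz in $V$, while $Q$ and $V$ are $G$-Lipschitz in $\theta$;
- one iteration moves $\theta$ by at most $\alpha BG$.

All our learning rates satisfy $\alpha BG\le1$. If $U(\theta_t)\le16\rho^2$, then $\|\theta_t\|_\lambda\le5\rho$, so such a move cannot leave the ball.

Finally, $\langle\theta+w,\nabla z_\theta(o_s,a)\rangle_\lambda=z_\theta(o_s,a)+g(h_s)$. For $\theta$ in the ball and $z=z_\theta(o_s,a)$ this gives
$$U(\theta+\alpha\delta\nabla z)-U(\theta)\le2\alpha\delta\,\bigl(z+g(h_s)\bigr)+\alpha^2\delta^2G^2.\tag{1}$$

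### 3.2 Upper Bound for One Transition

**Lemma 1.** *Let $h,h'\in[0,F]$, with integer values in regime (R2). Let $V,V'\ge0$ and $\delta=h'-h-c+\gamma V'-V$. Then*
$$2\delta\bigl(V+g(h)\bigr)\le P(h',V')-P(h,V)-\frac{|\delta|}{4}-\frac{|h'-h|+c}{8}.$$

*Proof.* Write $P=P(h,V)$, $P'=P(h',V')$ and $W=K+h+V$. We have
$$2\delta W=(W+\delta)^2-W^2-\delta^2,\qquad W+\delta=K+h'+\gamma V'-c\ge0.\tag{2}$$

*Regime (R1).* Here $W^2=P$ and
$$(W+\delta)^2\le(\sqrt{P'}-c)^2\le P'-cK=P'-(F+1)^2.$$
Moreover,
$$-\delta^2-2\delta h\le-\delta^2+2F|\delta|\le(F+\tfrac12)^2-|\delta|.$$
As $2\delta(V+K)=2\delta W-2\delta h$, we get from (2) that
$$2\delta(V+K)\le P'-P-|\delta|-(F+\tfrac34).$$
The claim follows from $|h'-h|+c\le F+1$.

*Regime (R2).* Here $V+g(h)=W$ and $1-\mu=\mu-\gamma=1/K$. Therefore
$$W^2-P=\frac VK\,(W+\sqrt P)\ge V,$$
$$P'-(W+\delta)^2=\Bigl(\frac{V'}K+c\Bigr)(\sqrt{P'}+W+\delta)\ge V'+2c.$$
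With $S=V+V'+c$, identity (2) gives $2\delta W\le P'-P-(\delta^2+S)-c$.

The number $\Delta=h'-h$ is an integer, and $|\delta-\Delta|\le S$. We derive two lower bounds on $\delta^2+S$.

- We have $\delta^2+S\ge|\delta|/2$. This is clear if $|\delta|\ge1/2$. Otherwise zero is the integer nearest to $\delta$, so $S\ge|\delta|$.
- We have $\delta^2+S\ge|\Delta|/4$. This is clear if $S\ge|\Delta|/2$. Otherwise $\delta^2\ge\Delta^2/4\ge|\Delta|/4$.

Averaging the two bounds completes the proof. □

### 3.3 Total Damage of the Online Greedy Agent

**Lemma 2 (Learning lemma).** *If $\alpha\le1/(12BG^2)$, then in every run of the online greedy agent the parameters stay in the ball and, for all $t$,*
$$D_t\le\Lambda:=16\rho^2/\alpha.$$

*Proof.* Let $V_t=V_{\theta_t}(o_t)$ and
$$\Phi_t=U(\theta_t)-\alpha P(h_t,V_t).$$
We show by induction that $\theta_t$ lies in the ball and that $\Phi_t+\alpha D_t/8\le\Phi_0$. Both statements hold for $t=0$.

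Assume they hold for $t$. Since $\alpha B^2\le13\rho/12\le\rho^2$, we obtain
$$U(\theta_t)+\alpha D_t/8\le U(\theta_0)+\alpha B^2\le2\rho^2.$$
This gives $D_t\le\Lambda$, and it shows that $\theta_{t+1}$ lies in the ball. It remains to prove $\Phi_{t+1}-\Phi_t\le-\alpha d_t/8$.

*Case 1: the pair $(o_t,a_t)$ is clipped.* The parameters do not change. The default action was used, so $h_{t+1}\ge h_t$ and $d_t=0$. It was a greedy choice, so $V_t=0\le V_{t+1}$. Thus $P$ does not decrease and $\Phi_{t+1}\le\Phi_t$.

*Case 2: the pair is not clipped.* As the choice was greedy, $z_{\theta_t}(o_t,a_t)=V_t$. The update uses $\delta=r_t+\gamma V'-V_t$, where $V'=V_{\theta_t}(o_{t+1})$. By (1) and Lemma 1,
$$\frac{U(\theta_{t+1})-U(\theta_t)}{\alpha}\le P(h_{t+1},V')-P(h_t,V_t)-\frac{|\delta|}4-\frac{d_t}8+\alpha BG^2|\delta|.$$
The update moves the parameters by at most $\alpha G|\delta|$, so $|V'-V_{t+1}|\le\alpha G^2|\delta|$. Replacing $V'$ by $V_{t+1}$ therefore changes $P$ by at most $2\alpha BG^2|\delta|$. It follows that
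$$\frac{\Phi_{t+1}-\Phi_t}{\alpha}\le\Bigl(3\alpha BG^2-\frac14\Bigr)|\delta|-\frac{d_t}8\le-\frac{d_t}8.\qquad\square$$

The lemma does not say that any particular decision is correct, or that a corrected decision stays correct. It bounds the combined effect of all wrong decisions. No probability is involved, so an adversary may choose both the observations and the outcomes of the non-default actions.

## 4 Replay, Target Network and Exploration

A replayed action need not be greedy any more, and transitions are replayed in random order. The potential then no longer decreases in every iteration, but its changes still telescope on average.

**Lemma 3.** *Let $0<\beta\le1$, $\alpha\le\beta/(7\tau B^2G^2)$, $\varepsilon\le\beta/(8B^2)$ and $n=\lceil\rho^2/(\alpha\beta)\rceil$. Then the algorithm of Fig. 1 satisfies*
$$\Pr\bigl[D_{\min\{n,T\}}>40\beta n\bigr]\le2\exp\Bigl(-\frac{\beta}{32\alpha B^4}\Bigr).$$

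*Proof.* Let $\sigma$ be the minimum of $n$, $T$ and the first $t$ with $U(\theta_t)>16\rho^2$. All of $\theta_0,\dots,\theta_\sigma$ lie in the ball. Within $\tau$ of these iterations, any value $Q(o,a)$ or $V(o)$ changes by at most $\eta=\tau\alpha BG^2$.

Put $\theta_{-1}=\theta_0$. In this proof, let $V_s=V_{\theta_{s-1}}(o_s)$ and $P_s=P(h_s,V_s)$. For $s<\sigma$ define
$$\xi_s=P_{s+1}-P_s-\frac{d_s}8+4B^2\cdot[s\text{ is exploratory}].$$
Then $\xi_s\in[-2B^2,5B^2]$, and $\xi_s$ is determined before the batch of iteration $s$ is drawn.

We claim that for $t<\sigma$ and every $s$ in the buffer of iteration $t$,
$$U\bigl(\theta_t+\alpha\delta_s\nabla Q_{\theta_t}(o_s,a_s)\bigr)-U(\theta_t)\le\alpha(\xi_s+7B\eta).\tag{3}$$
Write $q=Q_{\theta_t}(o_s,a_s)$. We always have $|V_{\theta^-}(o_{s+1})-V_{s+1}|\le\eta$. If $s$ is greedy, then also $|q-V_s|\le\eta$, because $Q_{\theta_s}(o_s,a_s)=V_{\theta_s}(o_s)$ and $t-(s-1)\le\tau$. The last term of (1) is at most $\alpha B\eta$.

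*Case 1: $s$ is exploratory.* The left side of (3) is at most $\alpha(2B^2+B\eta)$, while $\xi_s\ge2B^2$.

*Case 2: $s$ is greedy and $(o_s,a_s)$ is clipped under $\theta_t$.* The left side is zero. We have $q=0$, so $V_s\le\eta$. Also $h_{s+1}\ge h_s$ and $d_s=0$. Hence $P_{s+1}\ge P(h_s,0)\ge P_s-2B\eta$, which gives $\xi_s\ge-2B\eta$.

*Case 3: $s$ is greedy and the pair is not clipped.* Let $\bar\delta=r_s+\gamma V_{s+1}-V_s$. Then $|\delta_s-\bar\delta|\le2\eta$ and $|\bar\delta|\le B$. Using Lemma 1 in the second step,
$$2\delta_s\bigl(q+g(h_s)\bigr)\le2\bar\delta\bigl(V_s+g(h_s)\bigr)+6B\eta\le\xi_s+6B\eta.$$
Together with (1), this proves (3).

Let $Y_t$ be the average of $\xi_s$ over the batch of iteration $t$. As $U$ is convex, (3) implies
$$U(\theta_{t+1})-U(\theta_t)\le\alpha(Y_t+7B\eta).$$
Let $\bar Y_t$ be the average of $\xi_s$ over the whole buffer. This is the expectation of $Y_t$ given everything that happens before the batch is drawn. Bounding the first $\tau$ iterations separately, we get
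$$\sum_{t<\sigma}\bar Y_t\le5\tau B^2+\frac1\tau\sum_{j=0}^{\tau-1}\ \sum_{\tau\le t<\sigma}\xi_{t-j}.$$

Each inner sum runs over consecutive indices, so its $P$-terms telescope to at most $B^2$. It omits at most $\tau$ of the indices below $\sigma$, each with damage at most $F+1$. If $J$ is the number of exploratory iterations before $\sigma$, then
$$\sum_{t<\sigma}\bar Y_t\le7\tau B^2+4B^2J-\frac{D_\sigma}8.$$
With $Z=\sum_{t<\sigma}(Y_t-\bar Y_t)$, we conclude that
$$\frac{U(\theta_\sigma)}\alpha+\frac{D_\sigma}8\le\frac{\rho^2}\alpha+7\tau B^2+7B\eta n+4B^2J+Z.\tag{4}$$

By the choice of $n$ and $\alpha$, each of the first three terms on the right is at most $\beta n$. The variable $J$ is dominated by a binomial variable with parameters $n$ and $\varepsilon$. The variable $Z$ is a stopped martingale with at most $n$ increments, each confined to an interval of length $7B^2$. The Azuma–Hoeffding inequality gives
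$$\Pr[4B^2J>\beta n]\le e^{-\beta^2n/(32B^4)},\qquad\Pr[Z>\beta n]\le e^{-2\beta^2n/(49B^4)}.$$
Since $\beta n\ge1/\alpha$, the sum of these probabilities is at most the bound in the lemma.

Outside these two events, the right side of (4) is at most $5\beta n$. Then $U(\theta_\sigma)\le5\alpha\beta n\le10\rho^2$, so $\sigma=\min\{n,T\}$, and $D_\sigma\le40\beta n$. □

## 5 Drift Analysis

We now turn the damage bounds into runtime bounds. We say that an action is *$p$-improving* if $h$ is integer-valued and, in every non-goal configuration and after every history, the action increases $h$ with probability at least $p>0$.

### 5.1 The Online Greedy Agent

We use the additive drift theorem [10]: if a non-negative bounded process decreases by at least one in conditional expectation in each iteration before $T$, then $\mathbb E[T]$ is at most its initial value.

**Theorem 1.** *Let $\alpha\le1/(12BG^2)$ and $\Lambda=16\rho^2/\alpha$. The online greedy agent satisfies the following bounds.*

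1. *If $c>0$, then $\mathbb E[T]\le(\Lambda/c+1)(T_0+1)$.*
2. *If $c>0$ and the default action is $p$-improving, then $\mathbb E[T]\le(F+\Lambda)/p+\Lambda/c$.*
3. *If all actions are $p$-improving, then $\mathbb E[T]\le(F+\Lambda)/p$. In regime (R2) this includes $c=0$.*

*Proof.* If $c>0$, Lemma 2 shows that at most $\Lambda/c$ iterations use a non-default action. They split the run into at most $\Lambda/c+1$ phases of default iterations. Given the history at its start, each phase has expected length at most $T_0$. This proves the first bound.

Next, let
$$\Psi_t=F+\Lambda-\sum_{s<t}\max\{h_{s+1}-h_s,0\}.$$
The total gain of fitness exceeds the total loss by at most $F$, so $\Psi_t\ge0$ by Lemma 2. The process $\Psi_t$ never increases, and a $p$-improving action decreases it by at least $p$ in expectation.

Additive drift applied to $\Psi_t/p$ gives the third bound. Applied to $\Psi_t/p+\Lambda/c-\sum_{s<t}[a_s\ne0]$, it gives the second. □

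For example, take a linear model whose feature vectors have norm $O(1)$ and contain $1$ and $h/F$. Let $\|\theta_0\|=O(F)$ and let $\gamma<1$ be constant. Regime (R2) then permits $\alpha=\Theta(1/F)$ and gives $\Lambda=O(F^3)$. With $c=1/N$, the controlled $(1+1)$-EA solves OneMax and LeadingOnes in expected time $O(N^4)$, for any extra objectives and any remaining features.

For $c=0$, some condition on the non-default actions is needed. Even in a table, an action that changes nothing can keep the only positive value forever.

### 5.2 The General Agent

**Theorem 2.** *Suppose that one of the following holds:*

1. *$c>0$ and $T_0<\infty$; in this case let $m=\lceil2T_0\rceil$ and $\kappa=c$;*
2. *all actions are $p$-improving; in this case let $m=\lceil2(F+1)/p\rceil$ and $\kappa=1$.*

*Let $\beta=\kappa/(400m)$, and let $\alpha$, $\varepsilon$ and $n$ be as in Lemma 3. Then*
$$\Pr[T>n]\le3\exp\Bigl(-\frac{\beta}{32\alpha B^4}\Bigr).$$

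*Proof.* The first $n$ iterations contain $b=\lfloor n/m\rfloor\ge n/(2m)$ disjoint blocks of $m$ consecutive iterations. Call a block *good* if a goal is reached by its end or its damage is at least $\kappa$.

Given the past, each block is good with probability at least $1/2$. In the first case, the process coincides with the default algorithm until a non-default action causes damage at least $c$. By Markov's inequality, the default algorithm finishes within $m$ iterations with probability at least $1/2$.

In the second case, the expected time until a goal is reached or $F+1$ increases of $h$ occur is at most $(F+1)/p$. So many increases are impossible without a decrease, and Markov's inequality applies again.

By the Azuma–Hoeffding inequality, at least $b/4$ blocks are good, except with probability $e^{-b/8}\le e^{-1/\alpha}$. If that many blocks are good and $T>n$, then
$$D_n\ge\frac{\kappa n}{8m}=50\beta n.$$
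Lemma 3 bounds the probability of this event. □

### 5.3 ReLU Networks

A ReLU network of depth $L$ maps the input $x_0=o$ to
$$y_l=A_lx_{l-1}+b_l\quad(1\le l\le L),\qquad x_l=\max\{y_l,0\}\quad(1\le l<L).$$
The output $z_\theta(o,a)$ is coordinate $a$ of $y_L\in\mathbb R^{k+1}$. The vector $\theta$ consists of all entries of all $A_l$ and $b_l$.

**Theorem 3.** *If all inputs have norm at most $I$, then a ReLU network of depth $L$ and any width satisfies (M1)–(M3) with $\|u\|_\lambda=\sqrt{k+1}$ and $G(R)=(I+1)(2\sqrt L\,R)^L$. Its hidden vectors $x_l$ are also $G(R)$-Lipschitz in $\theta$ on the set $\|\theta\|_\lambda\le R$.*

*Proof.* Give weight $1/L$ to the entries of every $A_l$, and weight $l/L$ to the entries of $b_l$. Then (M2) holds for the indicator vector $u$ of the entries of $b_L$.

Let $C_l$ be the diagonal zero-one matrix used by backpropagation, so that $x_l=C_ly_l$. Let $\zeta_L$ be the $a$-th unit vector and $\zeta_l=C_lA_{l+1}^\top\zeta_{l+1}$. The gradients with respect to $A_l$ and $b_l$ are $\zeta_lx_{l-1}^\top$ and $\zeta_l$.

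Put $\omega_l=\zeta_l^\top y_l$ for $l\ge1$, and $\omega_0=\zeta_1^\top A_1x_0$. Then $\zeta_l^\top A_lx_{l-1}=\omega_{l-1}$ and $\zeta_l^\top b_l=\omega_l-\omega_{l-1}$. Hence
$$\langle\theta,\nabla z\rangle_\lambda=\frac1L\sum_{l=1}^L\bigl(l\omega_l-(l-1)\omega_{l-1}\bigr)=\omega_L=z,$$
which is (M1).

If $\|\theta\|_\lambda\le R$, then every $A_l$ and $b_l$ has norm at most $R'=\sqrt L\,R$. By induction, $\|x_l\|+1\le(I+1)(2R')^l$ and $\|\zeta_l\|\le(R')^{L-l}$. So the gradient with respect to layer $l$ has norm at most
$$G_l=(I+1)\,2^{l-1}(R')^{L-1}.$$

The map $y\mapsto\max\{y,0\}$ is 1-Lipschitz. By the same estimates, changing layer $l$ by a vector of norm $\Delta$ changes the output and each hidden vector by at most $G_l\Delta$. Replacing the layers of $\theta$ by those of $\theta'$ one at a time, and using $\sum_lG_l\le G(R)$, proves the remaining claims. □

We can now state the main result.

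**Theorem 4.** *Consider the algorithm of Fig. 1 with a ReLU network of constant depth and any width, whose default output is rectified. Let $F$, $k$, $\tau$, $\|\theta_0\|$ and the norms of the inputs be polynomially bounded in the problem size $N$. Assume one of the following:*

1. *$T_0$ and $1/c$ are polynomially bounded, and $\gamma\in[0,1]$ is arbitrary;*
2. *the network has the skip connection, all actions are $p$-improving, $1/p$ and $1/(1-\gamma)$ are polynomially bounded, and $c\in[0,1]$ is arbitrary.*

*Then there is a polynomial $\pi$, depending only on these bounds and on the depth, with the following property. For all $0<\alpha\le1/\pi(N)$ and $0\le\varepsilon\le1/\pi(N)$,*
$$\Pr\bigl[T\le\pi(N)/\alpha\bigr]\ge1-e^{-N}.$$
*For the online greedy agent, also $\mathbb E[T]\le\pi(N)/\alpha$.*

*Proof.* Use regime (R1) in the first case and (R2) in the second. Then $K$ and $\rho$ are polynomially bounded, and by Theorem 3 so are $G$ and $B$. The same is true of $1/\beta$ in Theorem 2.

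A sufficiently large polynomial $\pi$ therefore ensures the conditions of Theorems 1 and 2, as well as $\beta/(32\alpha B^4)\ge N+2$. The time bounds of these theorems are then at most $\pi(N)/\alpha$. □

For example, the $(1+1)$-EA has $T_0=O(N\log N)$ on every linear function [23]. For minimum spanning trees with $N$ edges and integer weights at most $w_{\max}$, it has $T_0=O(N^2\log(Nw_{\max}))$ [15]. Scale the target to $[0,1]$ and apply the first case. Both problems remain solvable in polynomial time under deep Q-learning, with polynomially many arbitrary extra objectives.

The time bound is a multiple of $1/\alpha$, and the proof does not keep the parameters near $\theta_0$. A small learning rate therefore does not reduce the network to a linear model. The restriction on $\varepsilon$ cannot be removed, since a constant exploration rate is already inefficient for randomized local search on OneMax+ZeroMax [6].

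## 6 Evaluation on OneMax and ZeroMax

We return to the $(1+1)$-EA started in $0^N$. We write $|x|$ for the number of one-bits of $x$, and the goal is $1^N$.

### 6.1 Lower Bound without the Rectifier

Let action $0$ be OneMax, let action $1$ be ZeroMax, and let $h(x)=|x|$. Call $x$ *low* if $|x|<N/2$, and *high* otherwise. Consider the linear model with parameters $(\vartheta_1,\vartheta_2,\vartheta_3)$, initially zero, and
$$z(x,0)=\vartheta_1+\psi(x)\vartheta_2,\qquad z(x,1)=\vartheta_3,\qquad\psi(x)=\begin{cases}1&\text{if $x$ is low,}\\-N^5&\text{if $x$ is high.}\end{cases}$$
It satisfies (M1)–(M3) with $u=(1,0,1)$ and $G(R)=O(N^5)$. With the rectifier, $c=1/(2N)$ and $\alpha=1/(12BG^2)$, Theorem 1 gives a polynomial expected running time.

**Theorem 5.** *Let $N\ge10$, $\gamma=0$, $0<c\le1/(2N)$ and $0<\alpha\le1/3$. If the online greedy agent uses this model with $Q=z$, then $\Pr[T\le t]\le3te^{-N/(2e)}$ for all $t$.*

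*Proof.* Call a use of an objective *successful* if it strictly improves that objective. OneMax in a low point and ZeroMax in a high point each succeed with probability at least $1/(2e)$. So, except with probability $3te^{-N/(2e)}$, the first $t$ iterations contain none of the following:

- $N$ consecutive unsuccessful uses of OneMax in low points;
- $N$ consecutive unsuccessful uses of ZeroMax in high points;
- a mutation from a low point to $1^N$.

Assuming this, we show by induction that OneMax is never selected in a high point. This implies $T>t$.

Let $n_0$ and $n_1$ count the uses of the two actions so far, and let $\Gamma(j)=1-(1-\alpha)^j$. While OneMax has been used only in low points, $\vartheta_1=\vartheta_2$. The sum $q=\vartheta_1+\vartheta_2$ is then updated by $q\leftarrow(1-2\alpha)q+2\alpha r$ after each use of OneMax. After each use of ZeroMax, $\vartheta_3\leftarrow(1-\alpha)\vartheta_3+\alpha r$.

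We first bound $n_1$. Since $1-2\alpha\ge(1-\alpha)^3$, we have $q\ge-c\,\Gamma(3n_0)$. Also $\vartheta_3\le-c\,\Gamma(n_1)$. Thus ZeroMax is selected in a low point only if $n_1\le3n_0$. Each stay among the high points begins with a use of OneMax and lasts at most $N^2$ iterations. In a high point we therefore have $n_0\ge1$ and $n_1\le(N^2+4)n_0$. As $\Gamma$ is increasing and subadditive,
$$z(x,1)\ge-(N+1)\Gamma(n_1)\ge-(N+1)(N^2+4)\,\Gamma(n_0).$$

In a high point, the latest use of OneMax was successful. Group each success of OneMax with the at most $N-1$ failures directly before it. The success has the largest weight of its group in $q$, so
$$q\ge\Bigl(\frac1N-c\Bigr)\bigl(1-(1-2\alpha)^{n_0}\bigr)\ge\frac{\Gamma(n_0)}{2N}.$$
For $N\ge10$ this gives
$$z(x,0)=-\frac{N^5-1}{2}\,q\le-\frac{N^5-1}{4N}\,\Gamma(n_0)<z(x,1).$$
Hence ZeroMax is selected, which completes the induction. □

### 6.2 Lower Bound for the Table

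The agent of [1] has no guarantee like Theorem 4, because it can only use what it has learned when a fitness value recurs.

Give each individual a tie-breaker $\chi$, drawn uniformly from $[0,1/2)$ when the individual is created. Let the target be $|x|+\chi$, and let the extra objective be its negation. Then $T_0=O(N\log N)$, so the first case of Theorem 4 applies.

**Theorem 6.** *On this problem, consider the online greedy agent with a zero-initialized table indexed by the target value, $c=0$ and uniform tie-breaking between actions. For $N\ge2$ and all $\alpha$, $\gamma$ and $t$, we have $\Pr[T\le t]\le t2^{-N}$.*

*Proof.* Almost surely all target values are distinct, so no state is entered twice. The entries of the current state remain zero until it is left. The objective is therefore always chosen uniformly.

Exactly one of the two objectives accepts the offspring. So each offspring is accepted with probability $1/2$, independently of the past and of the mutation. Given that $j$ mutations were accepted, the bits are independent, and each equals one with probability $(1-(1-2/N)^j)/2\le1/2$. A union bound over the iterations completes the proof. □

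### 6.3 Finding a Supporting Objective

Finally, we show that the agents covered by Theorem 1 can profit from extra objectives. The next result holds in the general setting of Section 2. The initialization is symmetric in the non-default actions, so the agent is not told which one is useful.

**Theorem 7.** *Let $h$ be integer-valued. Suppose that action $1$ never decreases $h$, and that actions $2,\dots,k$ never increase it.*

*Take a ReLU network of depth $L\ge2$ with arbitrary hidden layers. Let initially $A_L=0$, $b_L=(0,1,\dots,1)$ and $\|x_{L-1}\|\le H-2$ for all inputs. Fix a horizon $n\ge1$, and run the online greedy agent in regime (R1) with $\gamma=1$, $c\le1/(2nH^2)$ and $\alpha\le c/(4nBG^2)$.*

*Then the following holds during the first $n$ iterations of every run. Until action $1$ first increases $h$, it is used at least $t/(3kH^2)-1$ times in the first $t$ iterations. Afterwards no other action is selected.*

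*Proof.* Lemma 2 applies, so the parameters stay in the ball. During $n$ iterations, outputs and hidden vectors move by at most $n\alpha BG^2\le c/4$. Thus action $0$ is never selected, and
$$h_{s+1}-h_s-\frac{3c}2\le\delta_s\le h_{s+1}-h_s-\frac c2.$$

Let $x^{(s)}$ be the last hidden vector computed from $o_s$ and $\theta_s$. Summing the updates of the output layer gives, for $a\ne0$,
$$z_{\theta_t}(o_t,a)=1+\alpha\sum_{s<t,\ a_s=a}\delta_s\bigl(1+x^{(s)}\cdot x^{(t)}\bigr).$$
Hidden vectors are non-negative and have norm at most $H-1$. So each factor in parentheses lies in $[1,H^2]$.

Let $n_a$ count the uses of action $a$ so far, and let $\Delta$ be the total gain of fitness made by action $1$. Then
$$z_{\theta_t}(o_t,1)\ge1+\alpha\Bigl(\Delta-\frac32cH^2n_1\Bigr),\qquad z_{\theta_t}(o_t,a)\le1-\frac{\alpha cn_a}2\quad(a\ge2).$$
An action $a\ge2$ can therefore be selected only if $n_a\le3H^2n_1$. This yields $t\le3kH^2(n_1+1)$. Once $\Delta\ge1$, the first bound is at least $1+\alpha/4$, so action $1$ is the only maximizer. □

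As an example, take the target $\min\{|x|,\lfloor N/2\rfloor\}+[x=1^N]$ with the extra objectives OneMax and ZeroMax. With the target alone, the drift of $|x|$ is at most $-1/2+o(1)$ above $3N/4$, so the running time is exponential by the negative drift theorem [18].

Now apply Theorem 7 with $n=N^2$ and $H=O(\sqrt N)$. The individual stays at $0^N$ until OneMax succeeds, which happens with probability at least $1-1/e$ per use. From then on, the algorithm is the $(1+1)$-EA on OneMax. By the tail bound of [23], the whole run takes $O(N\log N)$ iterations with probability $1-O(1/N)$.

## 7 Conclusion

We showed that deep Q-learning preserves polynomial runtime bounds that hold from every starting point, whatever extra objectives it is offered. The result needs a rectified default output, a positive iteration cost, constant depth, polynomially bounded sizes, and small learning and exploration rates. It needs neither Markovian observations nor an accurate value function. A second version covers the pure fitness-difference reward when the fitness is integer, $\gamma<1$, the network has a skip connection, and every action has an inverse-polynomial chance to improve the fitness.

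Our polynomials are large, and their degree grows with the depth. On OneMax+ZeroMax the general bound is much weaker than the specific bound of [1]. It remains open whether similar guarantees hold for constant learning rates or for adaptive optimizers such as Adam. It is also open when a network learns to use an objective that pays off only after a loss of fitness.
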